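\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{The number of equations needed by the surrogate hyperplane sparse Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The surrogate hyperplane sparse Kaczmarz method combines several equations in each step, and its partial residual version leaves out those with small residuals. The least number of equations that must be used during a whole run, over all weights and step sizes, is determined for $m\times n$ Gaussian systems with an $s$-sparse solution $\hat x$. If $m/s$ and $n/s$ grow polynomially and $d=\sum_{\hat x_j\ne0}(1+|\hat x_j|/\lambda)^2$ is of order $s$, this number is asymptotic to $\max\{s,\,d\ln(n/s)/\ln(m/s)\}$. It is of order $s$, whereas at least about $2d\ln(n/s)$ equations are needed if they are chosen in advance. A capped partial residual-based method is also constructed. When the nonzero entries are comparable to $\lambda$, it converges to $\hat x$ with a number of equations that is asymptotically within the factor $1+\ln(|\hat x|_{\max}/|\hat x|_{\min})$ of the minimum.
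\end{abstract}

\section{Introduction}

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\lambda>0$, and consider the regularized basis pursuit problem
\begin{equation}\label{eq:P}
\min_{x\in\mathbb R^n} f(x)=\lambda\|x\|_1+\frac12\|x\|_2^2\quad\text{s.t.}\quad Ax=b,
\end{equation}
a strongly convex model for recovering a sparse vector from linear measurements \cite{LY}.

The sparse Kaczmarz method \cite{LSW,LWSM} treats \eqref{eq:P} one equation at a time. Linear convergence is known for random selection \cite{SL}, greedy selection \cite{YZW} and averaged blocks \cite{TL}. Wang, Yin and Zhao \cite{WYZ} replaced the single equation by a surrogate hyperplane $\eta_k^TAx=\eta_k^Tb$ with a free weight vector $\eta_k$. They proved linear convergence when $\eta_k$ is the residual, and also when it is a partial residual that keeps only the large entries, as in the block method of Chen and Huang \cite{CH}. These results bound the contraction per step. They do not show how many equations can be left out of \emph{all} steps.

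For Gaussian equations chosen in advance, compressed sensing provides the answer. An $s$-sparse vector is recovered by \eqref{eq:P} from $O(s\ln(n/s))$ equations when $\lambda$ is large enough \cite{LY}, and for basis pursuit the threshold is asymptotic to $2s\ln(n/s)$ as $s/n\to0$ \cite{DT}. Fewer suffice if the measurement vectors may be designed adaptively \cite{IPW}, but a Kaczmarz method can only choose among the given rows. For such choices, Haddock and Needell \cite{HN} showed that the largest residual of a Gaussian system yields a logarithmic gain in one step of the ordinary Kaczmarz method, and this effect is noted for the sparse method in \cite{YZW}. Li, Needell and Wang \cite{LNW} recently studied greedy representations of the minimum norm solution by few rows, which corresponds to $\lambda=0$. The least number of rows for $\lambda>0$ does not seem to have been studied.

In this paper that number is determined for Gaussian systems. For a solution $\hat x$ with $s$ nonzero entries it is
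\begin{equation}\label{eq:main}
(1+o(1))\max\Big\{s,\ d\,\frac{\ln(n/s)}{\ln(m/s)}\Big\},\qquad d=\sum_{\hat x_j\neq0}\Big(1+\frac{|\hat x_j|}{\lambda}\Big)^2 ,
\end{equation}
under the assumptions in Section \ref{sec:2}. The lower bound applies to all weights and step sizes, and the upper bound holds for all such solutions simultaneously. Thus selection removes the logarithmic factor from the compressed sensing threshold. It is then shown that partial residuals find $O(s)$ suitable equations without knowledge of the solution, and that they attain \eqref{eq:main} when the nonzero entries have a common magnitude comparable to $\lambda$. All entries of $b$ are available to the selection, so the saving concerns the rows that enter the iteration and not the number of measurements taken.

Section \ref{sec:2} formulates the question and collects the estimates that are needed. Section \ref{sec:3} proves \eqref{eq:main}. The new method is stated and analyzed in Section \ref{sec:4}, and Section \ref{sec:5} concludes.

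\section{The surrogate hyperplane sparse Kaczmarz method on a subset of the equations}\label{sec:2}

In this section, the sets of equations on which the method can converge are characterized, and three lemmas on Gaussian matrices are proved.

The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $a_i^T$ is the $i$th row of $A$. The matrix $A_T$ consists of the rows in $T$, and $A_{T,J}$ of the rows in $T$ and the columns in $J$. A subvector is identified with its extension by zeros. Let $b=A\hat x$, where $\hat x$ has support $J$ of size $s\ge1$. Let $|\hat x|_{\min}$ and $|\hat x|_{\max}$ be the smallest and largest nonzero magnitudes, and put
\[
z=\sign(\hat x_J)+\hat x_J/\lambda,\qquad d=\|z\|^2\ge s,\qquad \chi=1+2\lambda/|\hat x|_{\min}.
\]

Write $S_\lambda(u)=\sign(u)\max(|u|-\lambda,0)$. The conjugate $f^*(x^*)=\frac12\|S_\lambda(x^*)\|^2$ has the $1$-Lipschitz gradient $S_\lambda$, and $x^*\in\partial f(x)$ holds exactly when $x=S_\lambda(x^*)$. For such a pair the Bregman distance to $\hat x$ satisfies \cite{LSW}
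\begin{equation}\label{eq:D}
D(x^*):=D_f^{x^*}(x,\hat x)=f^*(x^*)-\langle x^*,\hat x\rangle+f(\hat x)\ge\tfrac12\|x-\hat x\|^2 .
\end{equation}

The iterations under study start from $x_0=x_0^*=0$ and have the form
\begin{equation}\label{eq:it}
x_{k+1}^*=x_k^*+t_kA^T\eta_k,\qquad x_{k+1}=S_\lambda(x_{k+1}^*),
\end{equation}
with arbitrary $\eta_k\in\mathbb R^m$ and $t_k\in\mathbb R$. The scheme of \cite{WYZ} takes $t_k=\eta_k^T(b-Ax_k)/\|A^T\eta_k\|^2$. Equation $i$ is \emph{used} if the $i$th entry of some $\eta_k$ is nonzero.

A set $T$ of rows is called \emph{sufficient} if $\hat x$ minimizes $f$ subject to $A_Tx=b_T$. In that case $\hat x$ also solves \eqref{eq:P}. The least size of a sufficient set is denoted by $m_*(\hat x)$, and it is infinite if no such set exists.

\begin{lemma}\label{lem:suff}
The following statements are equivalent:
\begin{itemize}
\item[(a)] $T$ is sufficient;
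\item[(b)] $\hat x=S_\lambda(A^Ty)$ for some $y$ supported in $T$;
\item[(c)] some iteration \eqref{eq:it} that uses only equations in $T$ converges to $\hat x$.
\end{itemize}
If they hold, then the choice $\eta_k=(b-Ax_k)_T$, $t_k=\|\eta_k\|^2/\|A^T\eta_k\|^2$, stopped if $\eta_k=0$, converges linearly to $\hat x$ from every dual starting point in the range $\mathcal R(A_T^T)$.
\end{lemma}

\begin{proof}
Statement (b) is the optimality condition for (a). Under (c), the sequence $x_k^*\in\mathcal R(A_T^T)$ is bounded because $\|x_k^*-x_k\|_\infty\le\lambda$, and any limit point gives (b).

Under (a), the error bound of \cite{SL} gives a finite $\nu_T$ such that $D(x^*)\le\nu_T\|b_T-A_TS_\lambda(x^*)\|^2$ for all $x^*\in\mathcal R(A_T^T)$. As in \cite[Theorem 3.1]{WYZ}, the Lipschitz continuity of $\nabla f^*$ then yields
\[
D(x_{k+1}^*)\le D(x_k^*)-\frac{\|\eta_k\|^4}{2\|A^T\eta_k\|^2}\le\Big(1-\frac1{2\nu_T\|A_T\|^2}\Big)D(x_k^*).
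\]
With \eqref{eq:D}, this proves the last assertion and (c).
\end{proof}

Hence $m_*(\hat x)$ is exactly the least number of equations used by a convergent run, both for arbitrary step sizes and for the step size of \cite{WYZ}.

\begin{lemma}\label{lem:dual}
Let $x=S_\lambda(x^*)$ and $e=\hat x-x$. Then $\|x_J^*-\lambda z\|\le\chi\|e\|$ and $D(x^*)\le\chi\|e\|^2$.
\end{lemma}

\begin{proof}
Let $\hat x^*$ equal $\lambda z$ on $J$ and $x^*-x$ outside $J$, so that $\hat x^*\in\partial f(\hat x)$. For $j\notin J$ one has $\hat x_j^*-x_j^*=e_j$. For $j\in J$,
\[
\hat x_j^*-x_j^*=e_j+\big[\lambda\sign(\hat x_j)-(x_j^*-x_j)\big].
\]
The bracket vanishes if $x_j\hat x_j>0$. Otherwise its modulus is at most $2\lambda$, while $|e_j|\ge|\hat x|_{\min}$. Therefore $\|\hat x^*-x^*\|\le\chi\|e\|$. Finally, $D(x^*)\le D_f^{x^*}(x,\hat x)+D_f^{\hat x^*}(\hat x,x)=\langle\hat x^*-x^*,e\rangle$.
\end{proof}

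From now on $A$ is Gaussian, that is, its entries are independent $N(0,1)$ variables. Let $n\to\infty$ and $\Lambda=\ln n$. The quantities $m,s,\lambda,\hat x$ may depend on $n$, and for a fixed $L\ge1$ it is assumed that
\begin{equation}\label{eq:H}
s\ge\Lambda^5,\qquad \min\{m,n\}\ge s\,n^{1/L},\qquad m\le n^L .
\end{equation}
Let $\mathcal X$ be the set of vectors with exactly $s$ nonzero entries and $d\le Ls$, and put
\[
\rho=\frac{\ln(n/s)}{\ln(m/s)}\in[L^{-2},L].
\]
All statements are for sufficiently large $n$. ``Fixed'' vectors and sets do not depend on $A$, and ``with high probability'' means with probability tending to one. The positive constants $c,C$ do not depend on $n$, and every $o(1)$ is bounded by a deterministic null sequence. Ties between residuals are broken by the smaller index.

Three standard facts are used, for a Gaussian $k\times l$ matrix $G$ and $t>0$.
\begin{itemize}
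\item[(G1)] A function of $G$ that is $1$-Lipschitz in the Frobenius norm exceeds its mean, or its median, by $t$ or more with probability at most $e^{-t^2/2}$ \cite{DS}.
\item[(G2)] The bound $\|G\|\le\sqrt k+\sqrt l+t$ fails with probability at most $e^{-t^2/2}$. For $k\ge l$, so does $\sigma_{\min}(G)\ge\sqrt k-\sqrt l-t$ \cite{DS}.
\item[(G3)] Let $H$ be a closed subset of the unit sphere, and let $w(H)=\mathbb E\max_{h\in H}g^Th$ for a Gaussian vector $g$. Then $\min_{h\in H}\|Gh\|\ge\sqrt{k-1}-w(H)-t$ with probability at least $1-e^{-t^2/2}$ \cite{Go}.
\end{itemize}

The first lemma is a counting version of Gluskin's estimate for Gaussian polytopes \cite{Gl}. It is later applied both to $A$ and to its transpose.

\begin{lemma}\label{lem:large}
Let $G$ be a Gaussian $M\times N$ matrix with $M,N\le n^L$ and $M\ge s\,n^{1/(2L)}$. Put $R=\sqrt{2\ln(M/s)}$ and $q=\lceil s\Lambda^2\rceil$. With probability at least $1-e^{-s}$, for every $u$ with at most $q$ nonzero entries, at least $q$ entries of $Gu$ have modulus at least $(R-2)\|u\|$.
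\end{lemma}

\begin{proof}
For a standard normal variable $g$,
\[
\mathbb P(|g|\ge R-1)\ge(2\pi)^{-1/2}e^{-(R-1/2)^2/2}\ge\frac{s\,e^{R/2}}{3M}\ge\frac{s\Lambda^4}{M},
\]
since $R\ge\sqrt{\Lambda/L}$. By the Chernoff bound, a fixed unit vector $u$ gives fewer than $q$ entries of modulus at least $R-1$ with probability at most $\exp(-s\Lambda^4/8)$. The $q$-sparse unit vectors have an $n^{-2L}$-net of size at most $(3n^{3L})^q=\exp(O(s\Lambda^3))$, so a union bound covers the net. By (G2), $\|G\|\le n^{2L}$ except with probability $e^{-n}$. In that case, passing from a net point to a neighbouring vector changes each entry by at most $1$.
\end{proof}

The next lemma shows that, on a set of columns slightly larger than the support, the normal of a partial residual hyperplane is nearly parallel to the error.

\begin{lemma}\label{lem:align}
Fix a set $J$ of $s$ columns, a set $P$ of at least $m/\Lambda^7$ rows and an integer $p\in[s\Lambda^{-3/4},s\Lambda]$. Let $Q=(1+o(1))\,2p\ln(m/s)$. With probability at least $1-2e^{-s}$, the following holds for all $J'\supset J$ with $|J'\setminus J|\le s/\Lambda$.
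\begin{itemize}
\item[(a)] $\|A_{\tau,J'}\|^2\le(1+o(1))Q$ for all $\tau\subset P$ with $|\tau|\le p$.
\item[(b)] Let $e$ be any vector supported in $J'$, and let $U$ be any set of at most $s\Lambda$ rows. Let $\tau$ consist of the $p$ indices $i\in P\setminus U$ with the largest $|a_i^Te|$, and let $\eta=(Ae)_\tau$. Then
\[
\|\eta\|^2=(1+o(1))Q\|e\|^2,\qquad \|Q^{-1}(A^T\eta)_{J'}-e\|\le o(1)\|e\|.
\]
\end{itemize}
\end{lemma}

\begin{proof}
There are at most $(\mathrm em/p)^p\exp(2s)$ pairs $(\tau,J')$ with $|\tau|=p$. By (G2), except with probability $\exp(-s)$, all of them satisfy
\[
\|A_{\tau,J'}\|\le\sqrt p+\sqrt{2s}+\sqrt{2p\ln(\mathrm em/p)+6s}.
\]
Since $\ln(\mathrm em/p)=\ln(m/s)+O(\ln\Lambda)$ and $s=o(p\Lambda)$, this proves (a). It also gives the upper bound on $\|\eta\|$ in (b).

Apply Lemma \ref{lem:large} to $A_P$. Because $q\ge|U|+p$, every $i\in\tau$ has $|a_i^Te|^2\ge(1-o(1))\,2\ln(m/s)\|e\|^2$. Thus, for some $\delta=o(1)$,
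\[
\|\eta\|^2\ge(1-\delta)Q\|e\|^2,\qquad\|(A^T\eta)_{J'}\|^2\le(1+\delta)Q\|\eta\|^2 .
\]
Using $\langle A^T\eta,e\rangle=\|\eta\|^2$, one obtains
\[
\|Q^{-1}(A^T\eta)_{J'}-e\|^2\le\|e\|^2-(1-\delta)\|\eta\|^2/Q\le2\delta\|e\|^2 .\qedhere
\]
\end{proof}

The last lemma turns an approximate optimality condition into an exact one, following the idea of inexact dual certificates \cite{Gr,CP}. The difficulty here is that the selected rows depend on the matrix and that there may be only $s$ of them. A small reserve of independent rows resolves it.

\begin{lemma}\label{lem:compl}
Let $\epsilon,\vartheta\in(0,1)$ be constants. Fix a set $J$ of $s$ columns and disjoint sets $T_0,P$ of rows with $|T_0|\ge\epsilon s$. Let $T_1\subset P$, with $|T_1|\ge s$, depend only on $A_P$, and put $T=T_0\cup T_1$. With probability at least $1-3e^{-cs}$,
\begin{equation}\label{eq:ker}
\|h\|\le C\Lambda s^{-1/2}\|h_{J^c}\|_1\qquad\text{for all }h\in\ker A_T .
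\end{equation}
On this event, $T$ is sufficient for every $\hat x$ with support $J$ for which some $v\in\mathcal R(A_T^T)$ satisfies
\begin{equation}\label{eq:cert}
\|v_J-z\|+\|S_\vartheta(v_{J^c})\|\le\sqrt s\,\Lambda^{-3/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $j=\lfloor\epsilon s/36\rfloor$ and $a=j/(8\sqrt s)\ge c\sqrt s$. A weak form of an estimate of Szarek \cite{Sz} is needed first. For a Gaussian $s\times s$ matrix $G$, let
\[
\phi(G)=\Big(\sum_i(2a-\sigma_i(G))_+^2\Big)^{1/2},
\]
which is $1$-Lipschitz by Mirsky's inequality. Since $\sqrt s-\sqrt{s-j}\ge4a$, (G2) shows that the first $s-j$ columns have smallest singular value at least $2a$ with probability above $1/2$. In that case at most $j$ singular values of $G$ lie below $2a$, by interlacing. So the median of $\phi$ is at most $2a\sqrt j$. If $9j$ singular values are at most $a$, then $\phi\ge3a\sqrt j$, and by (G1) this has probability at most $e^{-a^2j/2}\le e^{-cs^2}$.

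Take a union bound over the at most $m^s$ sets $\tau\subset P$ of size $s$, and use (G2) for single columns. With probability at least $1-2e^{-s}$, every such $A_{\tau,J}$ has fewer than $9j$ singular values in $[0,a]$, and every column of every such $A_\tau$ has norm at most $C\sqrt{s\Lambda}$.

Condition on a matrix $A_P$ with these properties, and let $\tau$ consist of the first $s$ elements of $T_1$. Let $\Pi$ be the orthogonal projector onto the right singular vectors of $A_{\tau,J}$ with singular value at most $a$. Inverting the other singular values gives a matrix $W$ with $\|W\|\le1/a$ and $WA_{\tau,J}=I-\Pi$. Every $h\in\ker A_\tau$ can then be written as
\[
h=\Pi h_J+\sum_{l\notin J}h_l\,u_l ,
\]
where $u_l$ equals $1$ in position $l$, equals $-WA_{\tau,\{l\}}$ on $J$, and vanishes elsewhere. In particular, $\|u_l\|\le C\sqrt\Lambda$. The set $H=\{h\in\ker A_\tau:\|h\|=1,\ \|h_{J^c}\|_1\le r\}$, if nonempty, therefore satisfies
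\[
w(H)\le\mathbb E\|\Pi g_J\|+r\,\mathbb E\max_l|g^Tu_l|\le\sqrt{9j}+Cr\Lambda\le\tfrac34\sqrt{\epsilon s}
\]
for $r=c\sqrt s/\Lambda$ with $c$ small. The matrix $A_{T_0}$ is independent of $H$. By (G3), its kernel misses $H$ with probability at least $1-e^{-cs}$, which proves \eqref{eq:ker}.

Finally, let $0\ne h\in\ker A_T$. Then $v^Th=0$, and \eqref{eq:cert} and \eqref{eq:ker} give
\begin{equation}\label{eq:pos}
\begin{aligned}
z^Th_J+\|h_{J^c}\|_1&=(z-v_J)^Th_J-v_{J^c}^Th_{J^c}+\|h_{J^c}\|_1\\
&\ge(1-\vartheta)\|h_{J^c}\|_1-\sqrt s\,\Lambda^{-3/2}\|h\|\\
&\ge(1-\vartheta-C\Lambda^{-1/2})\|h_{J^c}\|_1>0 .
\end{aligned}
\end{equation}
By convexity, $f(\hat x+h)-f(\hat x)$ is at least $\lambda$ times the left-hand side.
\end{proof}

\section{The minimum number of equations}\label{sec:3}

In this section, matching lower and upper bounds for $m_*(\hat x)$ are established. Every iterate of \eqref{eq:it} has the form $S_\lambda(A^Ty)$ with $y$ supported on the equations used so far, so the lower bound is stated for all vectors of this form.

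\begin{theorem}\label{thm:lower}
Assume \eqref{eq:H}. Let $\hat x\in\mathcal X$ be fixed and let $\epsilon\in(0,1)$ be a constant. Almost surely, $m_*(\hat x)\ge s$. With high probability,
\begin{equation}\label{eq:far}
\|S_\lambda(A^Ty)-\hat x\|>\frac{\epsilon}{2\chi}\|\hat x\|
\end{equation}
for all $y$ with at most $(1-\epsilon)\rho d$ nonzero entries.

If $T$ is chosen independently of $A$ and $|T|\le2(1-\epsilon)d\ln(n/s)$, then with high probability \eqref{eq:far} holds for all $y$ supported in $T$.
\end{theorem}

\begin{proof}
If $T$ is sufficient, then $z\in\mathcal R(A_{T,J}^T)$ by Lemma \ref{lem:suff}. Almost surely, the span of fewer than $s$ Gaussian vectors in $\mathbb R^s$ does not contain a given nonzero vector. Hence $m_*(\hat x)\ge s$.

Put $R_n=\sqrt{2\ln(n/s)}$. With high probability,
\begin{equation}\label{eq:norm}
\|A_{T,J}\|\le(1+o(1))R_n\sqrt{(1-\epsilon)d}
\end{equation}
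for all $T$ with $|T|\le(1-\epsilon)\rho d$, by Lemma \ref{lem:align}(a). The same bound holds for the independently chosen set, because $\|A_{T,J}\|\le\sqrt{|T|}+2\sqrt s$ with high probability by (G2).

In either case, suppose that some $y$ supported in $T$ violates \eqref{eq:far}, and let $x=S_\lambda(A^Ty)$. Note that $\|\hat x\|\le\lambda\sqrt d$ and $|T|\le q=\lceil s\Lambda^2\rceil$. Apply Lemma \ref{lem:large} to the transpose of the columns outside $J$. It provides $q$ entries of $(A^Ty)_{J^c}$ of modulus at least $(1-o(1))R_n\|y\|$, so
\[
\sqrt q\,\big((1-o(1))R_n\|y\|-\lambda\big)\le\|x_{J^c}\|\le\lambda\sqrt d .
\]
Since $d=o(q)$, it follows that $\|y\|\le(1+o(1))\lambda/R_n$. Lemma \ref{lem:dual} and \eqref{eq:norm} now give
\[
(1-\epsilon/2)\lambda\sqrt d\le\|(A^Ty)_J\|\le\|A_{T,J}\|\,\|y\|\le(1+o(1))\lambda\sqrt{(1-\epsilon)d},
\]
which is false for large $n$.
\end{proof}

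In particular, a method that uses one row per step needs more than $(1-\epsilon)\rho d$ steps to reach the relative error $\epsilon/(2\chi)$, whatever its selection rule. The next theorem shows that the bound on $m_*(\hat x)$ is attained.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:H} and let $\epsilon\in(0,1)$ be a constant. With high probability,
\[
m_*(\hat x)\le(1+\epsilon)\max\{s,\rho d\}\qquad\text{for all }\hat x\in\mathcal X\text{ simultaneously}.
\]
Consequently, $m_*(\hat x)/\max\{s,\rho d\}\to1$ in probability for every fixed $\hat x\in\mathcal X$.
\end{theorem}

\begin{proof}
It suffices to obtain the factor $1+O(\epsilon)$. Put $\vartheta^2=(1+\epsilon/2)/(1+\epsilon)$, and split the rows into $\lceil\Lambda^6\rceil$ groups of nearly equal size. Fix one group, a support $J$, and a vector $z\in\mathbb R^J$ with $s\le\|z\|^2\le Ls$. Let $T_0$ consist of $\lceil\epsilon s\rceil$ rows of the group, and let $P$ be the rest of the group. Set $K=(1+\epsilon)^4\max\{s,\rho\|z\|^2\}$ and
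\[
B=\lceil\sqrt\Lambda\rceil,\qquad p=\lceil K/B\rceil,\qquad Q=2p\ln(m/s),\qquad\Delta=(1+\epsilon)\|z\|/B .
\]

A certificate is built by a greedy form of the golfing scheme \cite{Gr}. Start from $y_0=0$, and write $e_k=z-(A^Ty_k)_J$. For $k<B$, let $\tau_k$ and $\eta_k$ be as in Lemma \ref{lem:align}(b), with $e=e_k$, $J'=J$ and $U=\bigcup_{i<k}\tau_i$. Define
\[
y_{k+1}=y_k+\min\{1,\Delta/\|e_k\|\}\,\eta_k/Q .
\]
On the event of that lemma,
\[
\|e_{k+1}\|\le\|e_k\|-(1-o(1))\min\{\|e_k\|,\Delta\}.
\]
Hence at most $(1+o(1))B/(1+\epsilon)$ steps have $\|e_k\|>\Delta$, and every other step at least halves $\|e_k\|$. This gives $\|e_B\|\le2^{-cB}\|z\|\le\sqrt s/\Lambda^2$. The blocks are disjoint, so
\begin{equation}\label{eq:y}
\|y_B\|^2\le(1+o(1))\frac{B\Delta^2}{Q}\le\frac1{2(1+\epsilon)\ln(n/s)} .
\end{equation}

Let $v=A^Ty_B$. The vector $y_B$ depends only on the columns in $J$. Given these columns, the entries of $v_{J^c}$ are independent $N(0,\sigma^2)$ variables with $\sigma=\|y_B\|$. Integrating the tail bound $\mathbb P(|g|>t)\le e^{-t^2/2}$ shows that $\mathbb E\,S_\vartheta(\sigma g)^2\le2\sigma^2e^{-\vartheta^2/(2\sigma^2)}$. Whenever \eqref{eq:y} holds, the conditional expectation thus satisfies
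\[
\mathbb E\|S_\vartheta(v_{J^c})\|^2\le n(s/n)^{1+\epsilon/2}\le s\,n^{-c}.
\]
Since $\sigma\le1$, (G1) gives $\|S_\vartheta(v_{J^c})\|\le\sqrt s/\Lambda^2$ except with probability $\exp(-s/(8\Lambda^4))$.

Call the group successful for $(J,z)$ if $T=T_0\cup\bigcup_{k<B}\tau_k$ satisfies \eqref{eq:ker} and
\[
\|v_J-z\|+\|S_\vartheta(v_{J^c})\|\le2\sqrt s/\Lambda^2 .
\]
By the preceding estimates, Lemma \ref{lem:compl} and $s\ge\Lambda^5$, a group fails with probability at most $\exp(-s/(9\Lambda^4))$. The groups are independent, so all of them fail with probability at most $\exp(-s\Lambda^2/9)$.

There are at most $n^s$ supports. For each one, the shell $s\le\|z\|^2\le Ls$ has a $(\sqrt s/\Lambda^2)$-net of size at most $(C\Lambda^2)^s$. Therefore, with high probability, every support and net point has a successful group. For $\hat x\in\mathcal X$, take such a group for the net point nearest to its vector $z$. Then \eqref{eq:cert} holds, so $T$ is sufficient, and
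\[
|T|\le K+B+\epsilon s+1\le(1+O(\epsilon))\max\{s,\rho d\}.
\]
The last assertion follows from Theorem \ref{thm:lower} and Lemma \ref{lem:suff}.
\end{proof}

The same arguments apply to basis pursuit without regularization.

\begin{corollary}\label{cor:bp}
Assume \eqref{eq:H} and let $\epsilon\in(0,1)$ be a constant. With high probability, every $\hat x$ with $s$ nonzero entries is the unique minimizer of $\|x\|_1$ subject to $A_Tx=A_T\hat x$, for some $T$ with $|T|\le(1+\epsilon)s\max\{1,\rho\}$. For a fixed such $\hat x$, with high probability no $T$ with $|T|\le(1-\epsilon)s\max\{1,\rho\}$ has this property.
\end{corollary}

\begin{proof}
Take $z=\sign(\hat x_J)$ and $d=s$. The proof of Theorem \ref{thm:upper} supplies $T$ and $v$ satisfying \eqref{eq:ker} and \eqref{eq:cert}, and the left-hand side of \eqref{eq:pos} is a lower bound for $\|\hat x+h\|_1-\|\hat x\|_1$.

Conversely, optimality gives $y$ supported in $T$ with $(A^Ty)_J=z$ and $\|A^Ty\|_\infty\le1$. Almost surely this forces $|T|\ge s$. By Lemma \ref{lem:large} it also forces $\|y\|\le(1+o(1))/R_n$, and then $\sqrt s\le\|A_{T,J}\|\|y\|$ contradicts \eqref{eq:norm} if $|T|\le(1-\epsilon)\rho s$.
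\end{proof}

For example, if $m=n/2$, then $(1+o(1))s$ of the equations suffice for basis pursuit. Asymptotically this is as few as are needed to solve for $\hat x$ when its support is known. The set $T$ depends on $\hat x$, so there is no conflict with the lower bound of order $s\ln(n/s)$ for a single matrix that recovers all sparse vectors \cite{FPRU}.

\section{The capped partial residual-based surrogate hyperplane sparse Kaczmarz method}\label{sec:4}

In this section, the equations are selected from the residuals, without the knowledge of $\hat x$ that was used in Theorem \ref{thm:upper}.

The weight vector is a partial residual, as in \cite[Algorithm 3]{WYZ}. Three changes are made during a short selection stage: the blocks have a prescribed size, no row is selected twice, and the step is capped. The cap keeps the norm of the dual variable below the limit found in the proof of Theorem \ref{thm:lower}. Afterwards, the residual-based method of \cite{WYZ} runs on the selected rows and a small reserve.

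\begin{algorithm}[!htbp]
\caption{The capped partial residual-based surrogate hyperplane sparse Kaczmarz method}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $A$, $b$, $\lambda>0$, a budget $K$ and $\epsilon\in(0,1)$.
\State Set $x_0=x_0^*=0$, $T=\{1,\dots,\lceil\epsilon K\rceil\}$, $B=\lceil\sqrt{\ln n}\rceil$, $p=\lceil K/B\rceil$,
\[
Q=2p\ln(m/K),\qquad\alpha=\lambda\big/\sqrt{2(1+\epsilon)B\ln(n/K)} .
\]
\For{$k=0,1,2,\ldots$}
\If{$k<B$}
\State Let $\tau_k$ be the $p$ indices $i\notin T$ with the largest $|b_i-a_i^Tx_k|$.
\State Set $T=T\cup\tau_k$, $\eta_k=(b-Ax_k)_{\tau_k}$ and $t_k=\min\{1/Q,\ \alpha/\|\eta_k\|\}$.
\Else
\State Set $\eta_k=(b-Ax_k)_T$, and stop if $\eta_k=0$.
\State Set $t_k=\|\eta_k\|^2/\|A^T\eta_k\|^2$.
\EndIf
\State Update $x_{k+1}^*=x_k^*+t_kA^T\eta_k$ and $x_{k+1}=S_\lambda(x_{k+1}^*)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The required budget is governed by the linearized Bregman flow \cite{ORXYY} for the identity matrix,
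\[
\dot w(t)=\hat x-S_\lambda(w(t)),\qquad w(0)=0 .
\]
Its solution vanishes outside $J$. For $j\in J$ it satisfies $\dot w_j(t)=\hat x_j\exp(-(t-\beta_j)_+)$, where $\beta_j=\lambda/|\hat x_j|$. The curve $w/\lambda$ runs from $0$ to $z$, so its chord has length $\sqrt d$. Its arc length is denoted by
\[
\ell=\frac1\lambda\int_0^\infty\|\dot w(t)\|\,dt .
\]

\begin{lemma}\label{lem:arc}
The arc length satisfies
\[
d\le\ell^2\le d\Big(1+\ln\frac{1+\lambda/|\hat x|_{\min}}{1+\lambda/|\hat x|_{\max}}\Big)\le d\Big(1+\ln\frac{|\hat x|_{\max}}{|\hat x|_{\min}}\Big).
\]
\end{lemma}

\begin{proof}
Only the middle inequality needs proof. One has $\dot w_j=\lambda z_j\pi_j$, where $\pi_j(t)=\exp(-(t-\beta_j)_+)/(1+\beta_j)$ has integral $1$. With $\bar\pi=\max_j\pi_j$, the Cauchy--Schwarz inequality gives
\[
\ell\le\int_0^\infty\bar\pi^{1/2}\Big(\sum_jz_j^2\pi_j\Big)^{1/2}dt\le\Big(d\int_0^\infty\bar\pi\,dt\Big)^{1/2}.
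\]
As a function of $\beta$, the quantity $\exp(-(t-\beta)_+)/(1+\beta)$ increases up to $\beta=t$ and then decreases. Let $\beta_-$ and $\beta_+$ be the smallest and largest $\beta_j$. Splitting the integral at these two points yields
\[
\int_0^\infty\bar\pi\,dt\le\frac{\beta_-}{1+\beta_-}+\ln\frac{1+\beta_+}{1+\beta_-}+\frac1{1+\beta_+}\le1+\ln\frac{1+\beta_+}{1+\beta_-}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:alg}
Assume \eqref{eq:H}. Let $\hat x\in\mathcal X$ be fixed with $|\hat x|_{\min}\ge\lambda/L$, let $\epsilon\in(0,1)$ be a constant, and let $K=O(s)$ satisfy
\[
K\ge\max\{s,\ (1+\epsilon)^2\rho\,\ell^2\}.
\]
Algorithm \ref{alg} uses at most $(1+\epsilon)K+B+1$ equations. With high probability,
\[
\|x_B-\hat x\|\le C\exp(-c\sqrt{\ln n})\,\|\hat x\|,
\]
the final set $T$ is sufficient, and $x_k$ converges linearly to $\hat x$.
\end{theorem}

\begin{proof}
The final set has $\lceil\epsilon K\rceil+Bp$ elements, which gives the count. Dividing $\hat x$, $b$ and the iterates by $\lambda$ reduces the proof to $\lambda=1$. Let $T_0$ be the initial set $T$, and let $P$ be its complement. Put $\vartheta^2=(1+\epsilon/2)/(1+\epsilon)$ and $\Delta=\alpha\sqrt Q$. Since $(B\Delta)^2=(1+o(1))K/((1+\epsilon)\rho)$,
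\begin{equation}\label{eq:budget}
(1-o(1))\sqrt{1+\epsilon}\;\ell\le B\Delta\le C\sqrt s .
\end{equation}

\emph{Step 1. Few columns outside the support become active.}
For $k\le B$ write $x_k^*=A^Ty_k$ with $y_k=\sum_{i<k}t_i\eta_i$. The blocks are disjoint, so $\|y_k\|^2\le B\alpha^2$ for every input. Let
\[
F=\{j\notin J:\ |(x_k^*)_j|>\vartheta\text{ for some }k\le B\}.
\]
Its size is bounded by a leave-one-out argument, a device used for other iterations in \cite{MWCC}. For $j\notin J$, let $y_k'$ be produced by the algorithm when the $j$th column $g$ of $A$ is replaced by zero. This does not change $b$, and $y_k'$ is independent of $g$. Suppose that $k$ is the first index with $|(x_k^*)_j|>\vartheta$. Then $(x_i)_j=0$ for all $i<k$, so by induction the two runs have the same residuals before step $k$, and $y_k=y_k'$. Consequently,
\[
\mathbb P(j\in F)\le\sum_{k=1}^B\mathbb P(|g^Ty_k'|>\vartheta)\le B\exp\Big(-\frac{\vartheta^2}{2B\alpha^2}\Big)=B\Big(\frac Kn\Big)^{1+\epsilon/2}.
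\]
Thus $\mathbb E|F|\le s\,n^{-c}$, and $|F|\le s/\Lambda^4$ with high probability.

Assume this bound and the event of Lemma \ref{lem:align}, and take $J'=J\cup F$. For $k\le B$, the vectors $x_k$ and $e_k=\hat x-x_k$ are supported in $J'$, and $b-Ax_k=Ae_k$. Let $u_k=(x_k^*)_{J'}$ and $\omega_k=Qt_k\le1$. By Lemma \ref{lem:align}(b), for $k<B$,
\begin{equation}\label{eq:rec}
\begin{gathered}
u_{k+1}=u_k+\omega_k(e_k+\xi_k),\qquad e_k=\hat x-S_1(u_k),\\
\|\xi_k\|\le o(1)\|e_k\|,\qquad\omega_k\|e_k\|=\min\{\|e_k\|,(1+o(1))\Delta\}.
\end{gathered}
\end{equation}

\emph{Step 2. The iterates follow the flow.}
Put $\zeta=\epsilon/(144L)$. Let $k_1$ be the first index $k<B$ with $\|e_k\|\le\zeta\sqrt s$, or $k_1=B$ if there is none. For $k<k_1$, \eqref{eq:budget} and \eqref{eq:rec} give $\omega_k\|e_k\|=(1+o(1))\Delta$ and $\omega_k\le C/B$. Let $\gamma_k=\sum_{i<k}\omega_i$, so that $\gamma_{k_1}\le C$.

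The derivative $\dot w$ is $\|\hat x\|$-Lipschitz, and hence
\[
\big\|w(\gamma_{k+1})-w(\gamma_k)-\omega_k\big(\hat x-S_1(w(\gamma_k))\big)\big\|\le\omega_k^2\|\hat x\| .
\]
The map $u\mapsto u-\omega S_1(u)$ is nonexpansive for $0\le\omega\le1$, and $\|\hat x\|\le\sqrt{Ls}$. Comparison with \eqref{eq:rec} therefore yields, for $k\le k_1$,
\[
\|u_k-w(\gamma_k)\|\le\sum_{i<k}\big(\omega_i\|\xi_i\|+\omega_i^2\|\hat x\|\big)=o(\sqrt s).
\]
It follows that $\|e_k\|\le\|\dot w(\gamma_k)\|+o(\sqrt s)$. Since $\|\dot w\|$ is nonincreasing, its left Riemann sum exceeds its integral by at most $\|\hat x\|\max_{k<k_1}\omega_k$. Thus
\[
(1-o(1))k_1\Delta\le\sum_{k<k_1}\omega_k\|e_k\|\le\ell+o(\sqrt s).
\]
With $\ell\ge\sqrt s$ and \eqref{eq:budget}, this gives $k_1\le(1+o(1))B/\sqrt{1+\epsilon}\le(1-\epsilon/4)B$. In particular, $\|e_{k_1}\|\le\zeta\sqrt s$.

\emph{Step 3. The remaining selection steps contract the error.}
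For $k\le B$, the distance $D_k=D(x_k^*)$ equals $\frac12\|S_1(u_k)\|^2-\langle u_k,\hat x\rangle+f(\hat x)$. As a function of $u_k$, it has the $1$-Lipschitz gradient $-e_k$. By \eqref{eq:rec} and $\omega_k^2\le\omega_k$,
\[
\begin{aligned}
D_{k+1}&\le D_k-\omega_k\langle e_k,e_k+\xi_k\rangle+\frac{\omega_k}2\|e_k+\xi_k\|^2\\
&=D_k-\frac{\omega_k}2\big(\|e_k\|^2-\|\xi_k\|^2\big)\le D_k-\frac13\|e_k\|\min\{\|e_k\|,\Delta\}.
\end{aligned}
\]
Lemma \ref{lem:dual} gives $\|e_k\|\ge\sqrt{D_k/\chi}$, where $\chi\le3L$. Hence
\[
\sqrt{D_{k+1}}\le\sqrt{D_k}-\frac1{6\chi}\min\big\{\sqrt{D_k},\sqrt\chi\,\Delta\big\}.
\]
Moreover, $\sqrt{D_{k_1}}\le\zeta\sqrt{\chi s}$ and $B\Delta\ge\sqrt s$. From step $k_1$ on, the second term can therefore be the minimum at most $6\chi\zeta B\le\epsilon B/8$ times. At least $\epsilon B/8$ other steps remain, and each multiplies $\sqrt{D_k}$ by at most $1-1/(18L)$. By \eqref{eq:D},
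\[
\|e_B\|\le C\exp(-cB)\sqrt s .
\]
This is the stated error bound, because $\|\hat x\|\ge\sqrt s/L$.

\emph{Step 4. The selected set is sufficient.}
The set $T_1=\bigcup_{k<B}\tau_k$ has at least $s$ elements and depends only on $A_P$, so Lemma \ref{lem:compl} applies. Take $v=x_B^*$. Outside $J$, the vector $S_\vartheta(v)$ is supported in $F$, where $|v_j|\le1+|(e_B)_j|$. Together with Lemma \ref{lem:dual}, this shows that
\[
\|v_J-z\|+\|S_\vartheta(v_{J^c})\|\le(\chi+1)\|e_B\|+\sqrt{|F|}\le\sqrt s\,\Lambda^{-3/2}.
\]
So $T$ is sufficient with high probability. Since $x_B^*\in\mathcal R(A_T^T)$, Lemma \ref{lem:suff} gives linear convergence from step $B$ on.
\end{proof}

By Lemma \ref{lem:arc}, $\ell^2\le(1+\ln(1+L))d$ under these assumptions, so admissible budgets of order $s$ exist. Combining Theorems \ref{thm:lower} and \ref{thm:alg} with the same lemma compares the method with the best possible choice of weights.

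\begin{corollary}\label{cor:opt}
Under the assumptions of Theorem \ref{thm:alg}, let $K$ be the smallest admissible budget. With high probability, Algorithm \ref{alg} converges to $\hat x$ and uses at most $(1+\epsilon)^4\,\Gamma\,m_*(\hat x)$ equations, where
\[
\Gamma=\frac{\max\{s,\rho\ell^2\}}{\max\{s,\rho d\}}\le1+\ln\frac{|\hat x|_{\max}}{|\hat x|_{\min}} .
\]
In particular, $\Gamma=1$ if the nonzero entries of $\hat x$ have equal magnitudes, or if $m$ is so large that $\rho\ell^2\le s$.
\end{corollary}

Step 1 also shows that, with high probability, the iterates of the selection stage have at most $2s$ nonzero entries. A full residual then costs $O(ms)$ operations. The whole stage, which already reaches a relative error tending to zero, costs $O(ns+ms\sqrt{\ln n})$ operations. For $m\le n$ this is of smaller order than the cost of reading $s\ln(n/s)$ rows once.

Table \ref{tab} lists the leading terms for $s=\lfloor\sqrt n\rfloor$ and $|\hat x_j|=\lambda$ on the support, so that $\ell^2=d=4s$. The entries are consequences of the theorems and are not numerical measurements. The error terms in the proofs decay only like powers of $1/\ln n$, so the table should not be read as a prediction for moderate dimensions.

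\begin{table}[!htbp]
\centering
\caption{Leading term of the number of equations.}\label{tab}
\begin{tabular}{lcccc}
\hline
$m$ & $n^{3/4}$ & $n$ & $n^{3/2}$ & $n^{5/2}$\\ \hline
Rows chosen in advance, at least & $4s\ln n$ & $4s\ln n$ & $4s\ln n$ & $4s\ln n$\\
Minimum $m_*(\hat x)$ & $8s$ & $4s$ & $2s$ & $s$\\
Algorithm \ref{alg}, as $\epsilon\to0$ & $8s$ & $4s$ & $2s$ & $s$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:5}

For Gaussian systems satisfying \eqref{eq:H} and solutions with $d=O(s)$, the least number of equations on which a surrogate hyperplane sparse Kaczmarz method can converge is asymptotic to $\max\{s,d\ln(n/s)/\ln(m/s)\}$. This is smaller by a factor of order $\ln n$ than the number needed without selection. A capped partial residual rule achieves the same expression with the squared chord $d$ replaced by the squared arc length $\ell^2$ of an explicit flow. It remains open whether a comparably simple residual rule attains the minimum for all unequal magnitudes. The analysis of the algorithm does not cover nonzero entries much smaller than $\lambda$, and none of the results covers sparsity proportional to $n$.

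\end{document}
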